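\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NEXP}{\textup{\textsc{NExpTime}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{Games with recurring certainty\\ and hidden winning conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berwanger and Mathew showed that distributed synthesis is decidable if the
players become certain of the game state infinitely often along every play and
the $\omega$-regular winning condition is observable. We determine for which
conditions observability can be dropped.

We consider conditions on colours that may be partly or wholly hidden. States
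may be uncoloured, and plays with finitely many coloured positions are lost.
We identify a decidable property of such conditions, \emph{resolvability}, and
prove a dichotomy. If a condition is resolvable, then games with recurring
certainty, or just recurring common knowledge of the state, can be decided in
\NEXP, and finite-state strategies suffice. Otherwise they are undecidable,
already for three players who attain certainty at bounded intervals. For wholly
hidden Muller conditions we give an explicit criterion, and we also obtain a
dichotomy for games in which every state is coloured.
\end{abstract}

\section{Introduction}

The correctness of a distributed system often depends on events that some of
its components cannot see: a request arrives at one site, a fault occurs at a
second, and a third must respond. Synthesising such a system amounts to solving
a game in which several players with imperfect information cooperate against
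Nature. These games are undecidable in general~\cite{PetersonReif,PnueliRosner}.
The classical decidable cases require the players to be ordered by their
information~\cite{FinkbeinerSchewe}.

Berwanger and Mathew~\cite{BM14} found a decidable class of a different kind.
In a game with \emph{recurring certainty}, the current state becomes evident to
everyone infinitely often along each play. They later extended the result to
recurring common knowledge of the state, and showed that the problem is then
\NEXP-complete for parity conditions~\cite{BM17}. Both papers work under the
standing assumption that the winning condition is \emph{observable}, that is,
it refers to colours that every player sees. The same assumption is made for
games with recurring hierarchical information~\cite{BMB18}.

The assumption matters, because certainty about the state says little about the
colours seen on the way there. If we store the state of a specification
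automaton in the game, recurring certainty is usually lost. Berwanger, Mathew
and Ramanujam~\cite{BMR16} use progress measures to extend the tracking
construction of~\cite{BKP11} to unobservable conditions, which yields
sufficient criteria for finite-state solutions. Exact boundaries are known when
the flow of information is fixed and the specification varies: for
architectures~\cite{FinkbeinerSchewe} and, recently, for two processes under a
message adversary~\cite{Bollig26}.

In this paper we fix the specification, and let the game range over all those
with recurring certainty. A specification consists of an $\omega$-regular set
of colour sequences, together with a map that says which part of a colour is
visible. We call it \emph{resolvable} if, roughly, Nature needs no knowledge of
the future to choose the hidden colours that are worst for the players. As is
customary for Muller games~\cite{Zielonka,Horn}, states may be uncoloured. We
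prove the following.
\begin{enumerate}
\item[$\bullet$] It is decidable whether a specification is resolvable
(Theorem~\ref{thm:test}).
\item[$\bullet$] For resolvable specifications, games with recurring common
knowledge of the state can be decided in \NEXP, and finite-state winning
strategies can be synthesised (Theorem~\ref{thm:pos}).
\item[$\bullet$] For every other specification, three-player games with
recurring certainty are undecidable (Theorem~\ref{thm:neg}).
\item[$\bullet$] For wholly hidden Muller conditions, the boundary is described
by a forbidden triple of colour sets. A variant of it gives the boundary for
games in which every state is coloured (Theorem~\ref{thm:muller}).
\end{enumerate}
Observable conditions are trivially resolvable, so the synthesis theorem
of~\cite{BM14} and the decision procedure of~\cite{BM17} are covered. Hidden
Rabin conditions and hidden generalised B\"uchi conditions are resolvable too,
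as are their unions and intersections with any observable condition. (Hidden
parity conditions are close to the scope of~\cite{BMR16}, and we do not claim
that case by itself as new.) In contrast, the hidden condition ``$a$ occurs
infinitely often if, and only if, $b$ does'' is undecidable, even if every
state is coloured. We do not classify two-player games, nor arbitrary
specifications on fully coloured games.

For decidability, we cut plays at the points of common knowledge, following the
reduction to perfect information in~\cite{BM17}, and let the players maintain a
common worst-case account of the hidden colours. The main difficulty is to
prove undecidability for \emph{every} unresolvable specification. Such a
specification may be too simple to check a computation, and the game cannot
check one either, since it keeps no secret for more than a few rounds. We
therefore distribute the hidden colours among the players so that they can make
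them public if a given loop in a simplicial complex is contractible, and can
make nothing about them public otherwise. The use of contractibility comes from
work on wait-free tasks by Gafni and Koutsoupias~\cite{GK} and by Herlihy and
Rajsbaum~\cite{HR}.

\section{Coordination games with hidden colours}

We use the model of~\cite{BM14,BM17}. A \emph{game structure} $G$ for players
$1,\dots,n$ has finite action sets $A^i$, a finite set $V$ of states with an
initial state $v_0$, observation functions $\beta^i$ on $V$, and a move
relation $\Delta\subseteq V\times A\times V$, where $A=\prod_i A^i$. All these
are listed explicitly in the input. Every state is reachable and has a move for
every action profile. In each round the players choose their actions
simultaneously, and Nature chooses a matching move.

A \emph{history from} $v$ is a finite path
$\tau=v\,a_1v_1\dots a_tv_t$, and a \emph{play from} $v$ is an infinite one. If
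no starting state is mentioned, it is $v_0$. The \emph{view} of Player~$i$ is
$\beta^i(v)\,a^i_1\beta^i(v_1)\dots a^i_t\beta^i(v_t)$. For two histories from
the same state, we write $\tau\sim^i\tau'$ if they give Player~$i$ the same
view. A \emph{strategy} maps views to actions, and it is \emph{finite-state} if
a finite automaton computes it. The \emph{outcomes} of a strategy profile are
the plays that follow it.

Let $\approx$ be the transitive closure of the union of the relations $\sim^i$.
A history from $v$ is \emph{settled} if all $\approx$-equivalent histories from
$v$ end at the same state. The structure has \emph{recurring common knowledge}
(of the state) if every play has infinitely many settled prefixes. Next, let
$\beta^0$ be the finest common coarsening of the observation functions. The
players \emph{attain certainty} at a history if all histories with the same
sequence of $\beta^0$-values end at the same state. The structure has
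\emph{recurring certainty} if this happens infinitely often along every play.
Such histories are settled, so recurring certainty implies recurring common
knowledge.

A \emph{specification} $(W,o)$ consists of an $\omega$-regular language
$W\subseteq C^\omega$ over a finite set of colours and a map
$o:C\to P\cup\{\eps\}$, where $P$ is a finite alphabet. We extend $o$ to words
letter by letter, and call $o(u)$ the \emph{visible part} of $u$. A \emph{game}
$\calG$ for $(W,o)$ is a game structure with a colouring
$\gamma:V\to C\cup\{\eps\}$ whose visible part is observed by everyone:
\[
\beta^i(v)=\beta^i(v')\quad\text{implies}\quad o(\gamma(v))=o(\gamma(v')).
\]
The colouring is \emph{total} if it never takes the value $\eps$. A play is
winning if its colour word $\gamma(v_0)\gamma(v_1)\dots$ lies in $W$. In
particular, plays with a finite colour word are lost. A profile is
\emph{winning} if all its outcomes are. The colour word $\gamma(\tau)$ of a
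history omits the last state, so that colour words concatenate along with
histories.

The setting of~\cite{BM14,BM17} is that of total colourings with $o$ the
identity. At the other extreme, the specification is \emph{wholly hidden} if
$o$ erases every colour. In that case the colouring is unconstrained.

We assume that $W$ is given by a deterministic parity automaton $\calA$, with
states $Q$ and transition function $\delta$, which accepts if the least
priority seen infinitely often is even. Let $\mathrm{pr}(q,u)$ be the least
priority of a state entered while reading $u$ from $q$, and let
$\mathrm{pr}(q,\eps)$ be a fixed odd number above all priorities. Then a
concatenation $u_1u_2\dots$ of finite words is in $W$ if, and only if, the
corresponding sequence of $\mathrm{pr}$-values satisfies the parity condition.
We use two classical facts on finite games with perfect
information~\cite{GTW}. Under an $\omega$-regular condition, one can compute the
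winner and a finite-state winning strategy (B\"uchi and Landweber). Under a
parity condition, positional strategies suffice.

\section{Resolvable specifications}

Fix a specification $(W,o)$. An \emph{offer} is a finite nonempty set
$S\subseteq C^*$ of words with the same visible part. A \emph{selection} from a
sequence $S_1,S_2,\dots$ of offers is a concatenation $u_1u_2\dots$ with
$u_t\in S_t$ for all $t$.

The \emph{selection game} is played with perfect information. In round $t$,
Proposer names an offer $S_t$ and Selector picks a word $u_t\in S_t$. Selector
wins if
\[
u_1u_2\dots\notin W,\qquad\text{or every selection from $S_1,S_2,\dots$ is in $W$.}
\]
Thus Selector must produce a selection outside $W$ whenever one exists in
hindsight. The specification is \emph{resolvable} if Selector has a winning
strategy. This is the letter game of Henzinger and Piterman~\cite{HP} for
history-determinism, applied to the automaton that reads offers and guesses a
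selection outside $W$.

If $o$ is the identity, all offers are singletons and Selector wins. If $W$ is
resolvable when wholly hidden, then it is resolvable for every $o$, since
Proposer has fewer moves. Moreover, all selections from one sequence of offers
have the same visible part. Hence a strategy that wins for $(W,o)$ also wins for
$W\cap o^{-1}(L)$ and for $W\cup o^{-1}(L)$, for every $\omega$-regular
$L\subseteq P^\omega$.

\subsection{Recognising resolvable specifications}

Consider a finite directed graph with a root $m_0$, whose edges are labelled by
words in $C^*$. Parallel edges are allowed. Suppose that, for each node $m$,
the set $S(m)$ of labels on the edges leaving $m$ is an offer. We call the graph
an \emph{obstruction} if every infinite path from the root, with nodes
$m_0,m_1,\dots$, satisfies:
\begin{enumerate}
\item[(O1)] the concatenation of its labels is in $W$, and
\item[(O2)] some selection from $S(m_0),S(m_1),\dots$ is not in $W$.
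\end{enumerate}
Strategy graphs are used in the same way to relate history-determinism to
composition with games; see~\cite{BL}. We say that Selector \emph{wins on} a
family $\calO$ of offers if he wins when Proposer is confined to $\calO$.

\begin{lemma}\label{lem:obstruction}
For a finite nonempty family $\calO$ of offers, either Selector wins on $\calO$
with a finite-state strategy, or there is an obstruction with offers in
$\calO$. The two cases exclude each other. One can decide which holds, and
construct the strategy or the obstruction.
\end{lemma}

\begin{proof}
Plays are words over the finite alphabet of pairs $(S,u)$ with
$u\in S\in\calO$. The winning condition is obtained from $W$ by inverse
morphisms, projection and Boolean operations, so it is $\omega$-regular and the
B\"uchi--Landweber theorem applies. The transition graph of a finite-state
winning strategy of Proposer is an obstruction. Conversely, Proposer wins by
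following any obstruction.
\end{proof}

\begin{theorem}\label{thm:test}
It is decidable whether a specification is resolvable. It is resolvable if, and
only if, it has no obstruction.
\end{theorem}

\begin{proof}
The \emph{type} of a word $u$ is the map
$q\mapsto(\delta(q,u),\mathrm{pr}(q,u))$. There are finitely many types, and
the words of type $\theta$ form an effectively regular language $L_\theta$.
Whether $u_1u_2\dots$ is in $W$ depends only on the types of the $u_t$. A
nonempty set $\Theta$ is the set of types of some offer if, and only if,
$\bigcap_{\theta\in\Theta}o(L_\theta)\neq\emptyset$. So we can compute a finite
family $\calO^*$ that contains one offer for each such set.

If Selector wins on $\calO^*$, then he wins the unrestricted game. He replaces
each offer by its representative, consults his strategy, and picks a word of
the recommended type from the actual offer. Otherwise,
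Lemma~\ref{lem:obstruction} provides an obstruction, and any obstruction lets
Proposer win.
\end{proof}

\subsection{Deciding the winner and synthesising strategies}

\begin{theorem}\label{thm:pos}
Given a resolvable specification and a game for it with recurring common
knowledge, one can decide in \NEXP\ whether a winning profile exists. If so,
one can construct a winning profile of finite-state strategies. For every fixed
resolvable specification with $W\neq\emptyset$, the decision problem is
\NEXP-complete (with uncoloured states allowed).
\end{theorem}

Fix a game $\calG$ with recurring common knowledge. An \emph{episode} from $v$
is a settled history from $v$ of positive length that has no shorter settled
prefix of positive length. We first bound the length of episodes. Bounds of
this kind, and the idea of passing from common to mutual knowledge, are due
to~\cite{BM17}. We include a proof of the version we need.

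\begin{lemma}\label{lem:episodes}
Let $L=|V|(n|V|+1)^2+1$. Every history of length $L$, from any state, begins
with an episode. If $\tau$ is an episode and $\tau'\sim^i\tau$, then $\tau'$ is
an episode with the same last state, and
$o(\gamma(\tau'))=o(\gamma(\tau))$.
\end{lemma}

\begin{proof}
The relations $\sim^i$ and $\approx$ pass to prefixes of equal length, and
being settled is invariant under $\approx$. As visible parts are observed, this
gives the second claim.

Suppose that a history $\tau$ from $v$ of length $L$ has no settled prefix of
positive length. Write $\tau_t$ for its prefix of length $t$. A \emph{doubt} at
time $t$ is a history $\tau'\sim^i\tau_t$, for some $i$, that ends at a
different state than $\tau_t$.

We first arrange for a doubt at each of the times $t=L,\dots,1$, in this order.
Suppose there is none at time $t$. Take a shortest chain of indistinguishable
histories from $\tau_t$ to a history with a different last state. Its
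penultimate member $\rho$ ends at the same state as $\tau_t$ and admits a
doubt. Replace the prefix $\tau_t$ by $\rho$. Since $\rho\approx\tau_t$, the
shorter prefixes of positive length remain unsettled. Every doubt at a later
time passes through the last state of $\tau_t$ at time $t$, because there was
no doubt at $t$. So it remains a doubt when its prefix is replaced by $\rho$
too.

Given a doubt at time $t$, let $t'<t$ be the last time at which it is in the
same state as $\tau$. Its remaining part is a \emph{detour} on the interval
$(t',t]$: a path that leaves $\tau$ at time $t'$, is in a different state at all
times in $(t',t]$, and looks the same as that segment of $\tau$ to some player.
These intervals cover $\{1,\dots,L\}$. Take a minimal subcover, ordered by left
endpoints, and put its members alternately on two tracks. By minimality, the
intervals on one track are disjoint.

Label each time with the state of $\tau$ and, for each track, with the player
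and the state of its current detour, if there is one. There are fewer than $L$
labels, so two times carry the same label. Repeating the segment between them
forever, on $\tau$ and on both tracks, yields a play from $v$ with a doubt at
every positive time. If we prefix it with a history leading to $v$, we obtain a
play with only finitely many settled prefixes, a contradiction.
\end{proof}

A \emph{plan} at $v$ is a strategy profile for the game started at $v$,
restricted to the proper prefixes of episodes. By Lemma~\ref{lem:episodes},
there are finitely many plans, each of exponential size. The \emph{episode
game} is a game with perfect information between a Coordinator and Nature. It
starts at $v_0$. At state $v$, Coordinator chooses a plan, Nature chooses an
episode from $v$ that follows the plan, and the game continues from the last
state of that episode. Coordinator wins if the concatenated colour words form a
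word in $W$.

For a plan $f$ at $v$, a state $v'$ and a word $b\in P^*$, put
\[
S(v,f,v',b)=\{\gamma(\tau)\mid \tau\text{ is an episode from $v$ to $v'$
following $f$, and }o(\gamma(\tau))=b\}.
\]
The nonempty sets of this form constitute a finite family $\calO_\calG$ of
offers.

\begin{lemma}\label{lem:shadow}
Suppose that Selector wins on $\calO_\calG$. Then $\calG$ has a winning profile
if, and only if, Coordinator wins the episode game. This can be decided in
\NEXP, and in the positive case a finite-state winning profile can be
constructed.
\end{lemma}

\begin{proof}
Let $s$ be a winning profile. When the episodes played so far form the history
$\pi$, Coordinator chooses the plan $\tau\mapsto s(\pi\tau)$. This is a plan
because $\tau\sim^i\tau'$ implies $\pi\tau\sim^i\pi\tau'$. The resulting play
is an outcome of $s$, so Coordinator wins.

For the converse, take the product of the episode game with $\calA$. This is a
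parity game in which an episode $\tau$ played from $(v,q)$ has priority
$\mathrm{pr}(q,\gamma(\tau))$. Let $\kappa$ be a positional winning strategy of
Coordinator, and let $\eta$ be a finite-state winning strategy of Selector on
$\calO_\calG$.

Between episodes, all players hold the same data: the actual state $v$, an
automaton state $q$, and a memory state of $\eta$. They start with the initial
values. They follow the plan $f=\kappa(v,q)$ until an episode $\tau$ is
complete. By Lemma~\ref{lem:episodes}, each player can tell from his own view
when this happens, and can determine the last state $v'$ and the word
$b=o(\gamma(\tau))$. Each player then submits the offer $S(v,f,v',b)$ to
$\eta$, receives the same word $u$, and continues from $(v',\delta(q,u))$. This
needs only finite memory.

Consider an outcome, and let $u_1,u_2,\dots$ be the words chosen by $\eta$.
Each $u_t$ is the colour word of an episode that follows the current plan and
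has the same endpoints as the actual episode. These episodes form a play that
follows $\kappa$, so $u_1u_2\dots\in W$. As $\eta$ is winning, every selection
from the submitted offers is in $W$. The actual colour word is one of these
selections.

Finally, a positional strategy $\kappa$ has exponential size. We can list all
episodes in exponential time, guess $\kappa$, and check that the graph it
induces on $V\times Q$ has no reachable cycle whose least priority is odd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
For a resolvable specification, Selector wins on every family of offers, so
Lemma~\ref{lem:shadow} applies. For the lower bound, we use that it is
\NEXP-hard to decide whether the players can avoid an observable sink in a game
with recurring common knowledge~\cite{BM17}. Choose an ultimately periodic word
in $W$, and take the product of such a game with a public counter that runs
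through this word. Colour the states as the counter dictates, but leave the
copies of the sink uncoloured. Recurring common knowledge is preserved, and a
play is winning exactly if it avoids the sink.
\end{proof}

\section{Unresolvable specifications}

We now show that Theorem~\ref{thm:pos} extends to no further specification.

\begin{theorem}\label{thm:neg}
Let $(W,o)$ be a fixed specification that is not resolvable. Then it is
undecidable whether a three-player game for $(W,o)$ with recurring certainty,
possibly with uncoloured states, has a winning profile. The same holds for
finite-state winning profiles. Both statements remain true if certainty is
attained at intervals bounded by a constant that depends only on $(W,o)$.
\end{theorem}

We reduce from the following problem. The input is a finite simplicial complex
$K$ with three pairwise adjacent vertices $p_0,p_1,p_2$. The question is whether
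the loop $\lambda=p_0p_1p_2p_0$ is contractible in the geometric realisation
$|K|$. This is undecidable, by the Novikov--Boone theorem on the word problem
for finitely presented groups~\cite{Rotman}. Indeed, one triangulates the
presentation complex and attaches a triangulated annulus, with one boundary
along the given word and the other a new cycle of three edges.

\subsection{Certifying digits}

Let $D=\ZZ_3\cup\{*\}$ be a set of four \emph{digits}. For $d\in\ZZ_3$, let
$K_d$ be the subcomplex formed by the edge $p_dp_{d+1}$ and its endpoints. Let
$K_*=K$.

A \emph{card graph} is a simple bipartite graph, with left and right vertices,
in which each edge carries a digit. A \emph{square} consists of left vertices
$\ell,\ell'$ and right vertices $r,r'$, not necessarily distinct, such that all
four edges between them are present. Its \emph{pattern} is the $2\times2$
matrix of their digits, with rows $\ell,\ell'$ and columns $r,r'$. A pattern is
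\emph{flat} if its two rows are equal or its two columns are equal.

The \emph{deck} $I$ is a card graph with four components. For the first, divide
the cylinder $T=(\mathbb R/6\ZZ)\times[0,3]$ into $18$ unit cells. Each cell has
one corner with two even coordinates, which is a left vertex, and one with two
odd coordinates, which is a right vertex. The cell contributes the edge between
these corners. For $0\le i\le5$, the digit of the cell
$[i,i+1]\times[j,j+1]$ and of its edge is
\[
0\ \text{ if } j=0,\qquad *\ \text{ if } j=1,\qquad
\lfloor i/2\rfloor\ \text{ if } j=2.
\]
The other components are three $4$-cycles $I_d$, for $d\in\ZZ_3$, with patterns
\[
M_d=\begin{pmatrix}*&d\\ d+1&*\end{pmatrix}.
\]
Squares with a repeated vertex are flat. In the cylinder, a square with four
distinct vertices has either the left vertices $(2d,0),(2d,2)$, and then its
columns are equal, or the left vertices $(2d,2),(2d+2,2)$, and then its rows are
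equal. Hence every pattern in $I$ that is not flat comes from some $I_d$. It has
three different digits, of which $*$ is the repeated one.

Two players who hold the ends of an edge will exchange messages. A
\emph{message assignment} on a card graph $\Gamma$ is a map $\mu$ from its
vertices to $\ZZ_3$ that gives different values to adjacent vertices. The
\emph{refinement} $\Gamma_\mu$ is the union, over all edges $\ell r$ of
$\Gamma$, of the paths
\[
(\ell,-),\ (r,\mu\ell),\ (\ell,\mu r),\ (r,-).
\]
Vertices keep their sides, and the three edges of the path inherit the digit of
$\ell r$. The second component of a vertex is the message received, if any. The
three edges are the three ways of delivering at least one of two messages, as
in the familiar analysis of a lossy link~\cite{HKR}. An \emph{iterated
refinement} results from zero or more such steps.

A \emph{certificate} for a digit $d$ consists of a left half $(\ell,p)$ and a
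right half $(r,\sigma)$, where $\ell r$ is an edge of $I$ with digit $d$,
$\sigma$ is a simplex of $K_d$, and $p$ is a vertex of $\sigma$. A card graph
\emph{certifies} a map $\psi:D\to D$ if one can assign left halves to its left
vertices and right halves to its right vertices so that every edge with digit
$d$ receives a certificate for $\psi(d)$.

\begin{lemma}\label{lem:yes}
If $\lambda$ is contractible, then some iterated refinement of $I$ certifies
the identity.
\end{lemma}

\begin{proof}
There is a continuous map $\varphi:T\to|K|$ that sends each cell with digit $d$
into $|K_d|$. On the bottom row, it is constantly $p_0$. On the top row, it
depends only on the abscissa, and runs from $p_d$ to $p_{d+1}$ over
$[2d,2d+2]$. On the middle row, it is a contraction of $\lambda$.

We refine the cylinder component by horizontal and vertical steps. After $i$
horizontal and $j$ vertical steps, each vertex has integer coordinates $(x,y)$,
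with $x$ taken modulo $6\cdot3^i$, and stands for the point $(x/3^i,y/3^j)$ of
$T$. We maintain that the ends of each edge differ by $\pm1$ in both
coordinates, and that their points lie in the cell from which the edge
descends.

A horizontal step uses the messages $x\bmod3$ and keeps all ordinates. If the
vertex $w$ has abscissa $x$, then $(w,-)$ gets abscissa $3x$, and $(w,c)$ gets
$3x+2e$, where $e=\pm1$ is determined by $x+e\equiv c\pmod3$. An edge with
abscissae $x,x+e$ thus becomes a path with abscissae
$3x,\,3x+e,\,3x+2e,\,3x+3e$, so the invariant is preserved. Vertical steps are
symmetric. On the other three components, every step uses the message $0$ on
the left and $1$ on the right.

Let $K$ have $N$ vertices. By uniform continuity, after enough steps of both
kinds, each barycentric coordinate of $\varphi$ differs by less than $1/N$
between the ends of any edge. To a left vertex at the point $z$, assign a
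vertex $p$ of $K$ whose coordinate in $\varphi(z)$ is at least $1/N$. To a right
vertex at $z'$, assign the support $\sigma$ of $\varphi(z')$. Along an edge with
digit $d$, we then have $p\in\sigma\in K_d$. On the descendants of $I_d$, use
$p=p_{d+1}$ and $\sigma=\{p_{d+1}\}$, which belongs to $K_d$, $K_{d+1}$ and
$K_*$. Finally, complete the half at each vertex with the ancestor of that
vertex in $I$.
\end{proof}

The converse holds in a strong form: certifying any information about the digit
already contracts the loop. We use the space $\widehat\Gamma$ obtained from a
card graph $\Gamma$ by attaching a disc along the closed walk
$\ell\,r\,\ell'r'\ell$ of every square. Homotopy modulo squares is a known tool
for graph homomorphisms; see, e.g.,~\cite{Wrochna}.

\begin{lemma}\label{lem:no}
If an iterated refinement of $I$ certifies a map $\psi$ that is not constant,
then $\lambda$ is contractible.
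\end{lemma}

\begin{proof}
First consider a single refinement, from $\Gamma$ to $\Gamma_\mu$, and a square
$\ell,\ell',r,r'$ of $\Gamma$. The sets $\{\mu\ell,\mu\ell'\}$ and
$\{\mu r,\mu r'\}$ are disjoint subsets of $\ZZ_3$, so one of them is a
singleton. By symmetry, assume $\mu r=\mu r'=c$. The walks $\ell\,r\,\ell'$ and
$\ell\,r'\ell'$ are refined to
\begin{align*}
&(\ell,-),\ (r,\mu\ell),\ (\ell,c),\ (r,-),\ (\ell',c),\ (r,\mu\ell'),\ (\ell',-),\\
&(\ell,-),\ (r',\mu\ell),\ (\ell,c),\ (r',-),\ (\ell',c),\ (r',\mu\ell'),\ (\ell',-).
\end{align*}
These walks agree at every second vertex, so they enclose three squares. The
middle one has the pattern of the original square. We conclude:
\begin{enumerate}
\item[(1)] every pattern that occurs in $\Gamma$ occurs in $\Gamma_\mu$;
\item[(2)] the map that sends each edge to its refining path extends to a
continuous map $\widehat\Gamma\to\widehat{\Gamma_\mu}$.
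\end{enumerate}

Now let $\Gamma$ be an iterated refinement of $I$ that certifies $\psi$. By~(1),
it contains a square with pattern $M_d$, for each $d\in\ZZ_3$. The first
components of the assigned halves map this square to a square of $I$ with
pattern
\[
\begin{pmatrix}\psi(*)&\psi(d)\\ \psi(d+1)&\psi(*)\end{pmatrix}.
\]
If this pattern is flat, then $\psi$ is constant on $\{*,d,d+1\}$. Otherwise,
$\psi$ is injective on this triple and $\psi(*)=*$. Any two of the three
triples share two digits, so the same alternative holds for all of them. As
$\psi$ is not constant, it fixes $*$ and permutes $\ZZ_3$.

The second components of the halves define a continuous map $\Gamma\to|K|$. A
left vertex goes to its $p$, a right vertex goes to the barycentre of its
$\sigma$, and an edge goes to the segment between them. The image of a square
lies in the union of two simplices with a common vertex, which is contractible.
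So the map extends to $\widehat\Gamma$. Composing it with the maps from~(2), we
obtain a continuous map $g:\widehat I\to|K|$ that sends every edge with digit
$d$ into $|K_{\psi(d)}|$.

The three rows of the cylinder, from bottom to top, give closed walks
$c_0,c_1,c_2$ of length six in $I$. Consecutive ones agree at every second
vertex, so all three are freely homotopic in $\widehat I$. The loop $g(c_0)$
lies in the segment $|K_{\psi(0)}|$, so it is contractible. The loop $g(c_2)$
consists of three paths, one in each side of the triangle $\lambda$. Each
junction of these paths lies in two sides, and is therefore their common
corner. Hence $g(c_2)$ is freely homotopic to $\lambda$ or to its reverse, and
$\lambda$ is contractible.
\end{proof}

\subsection{From certificates to games}

A \emph{scheme} consists of finitely many \emph{hubs}, one of them initial, and
a finite nonempty set of \emph{commands} at each hub. A command has an offer, a
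target hub, and a kind, which is \emph{talk} or \emph{open}. Fix $k\ge1$ and,
for each offer $S$ of the scheme, a surjection $D^k\to S$.

From a scheme and a complex $K$ we build a game for three players. A play
proceeds in \emph{blocks}, each leading from a hub to a hub. At a hub, all three
players must name the same command of that hub. In the same action, they supply
the following data.
\begin{enumerate}
\item[$\bullet$] For a talk command, Players~1 and~2 name two different
messages in $\ZZ_3$, one each.
\item[$\bullet$] For an open command, Player~3 names a digit, and Players~1
and~2 name the left and the right half of a certificate for it.
\end{enumerate}
Every other action profile leads to a sink. After a legal profile, Nature moves
to a state that shows the players the following signals, and nothing else.
\begin{enumerate}
\item[$\bullet$] After a talk command, Nature delivers one or both messages to
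the respective other player among~1 and~2. Senders get no acknowledgement.
\item[$\bullet$] After an open command, everyone sees the named digit.
\item[$\bullet$] In both cases, Nature \emph{deals} an arbitrary sequence of
$k$ edges of $I$. Player~1 sees their left ends, Player~2 their right ends, and
Player~3 their digits.
\end{enumerate}
The $k$ digits determine a word $u$ in the offer of the command. Regardless of
the actions, the play now follows a path whose colours spell $u$, and arrives
at the target hub. All states outside these paths are uncoloured.

A state on such a path shows only the visible part of its colour. If the words
of the offer have the visible part $b_1\dots b_j$, then each of them has the
form $x_0c_1x_1\dots c_jx_j$ with $o(c_i)=b_i$ and $o(x_i)=\eps$. We pad all the
factors $x_i$ to a common length with uncoloured states. The observations along
the path then depend only on the command.

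Each hub, and the sink, has an observation that no other state has, for every
player. Thus we obtain a game for $(W,o)$ in which certainty is attained at
intervals bounded in terms of the scheme alone.\footnote{In~\cite{BM14}, a
state also displays to each player his last action. To meet this convention,
store the action profile in the first state of each block, and show each player
his own component. In the other rounds of a block, let every profile except a
default one lead to the sink. Use one publicly observed copy of the sink for
each action profile.}

\begin{lemma}\label{lem:read}
If $\lambda$ is contractible, there is a number $j$ such that the players can
make the digit of any agreed, previously dealt edge public, using $j$ talk
blocks and one open block, without entering the sink. They need only their
signals about this edge and the messages received in these blocks.
\end{lemma}

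\begin{proof}
Take the $j$ refinements given by Lemma~\ref{lem:yes}. Players~1 and~2 start
from the ends of the edge. In each talk block, they send the messages assigned
to their current vertices, and move to the vertices of the refinement that
record what they received. They always hold the ends of an edge with the
original digit. In the open block, they name their halves and Player~3 names
the digit.
\end{proof}

\begin{lemma}\label{lem:secret}
Suppose that $\lambda$ is not contractible, and let $s$ be a profile whose
outcomes all avoid the sink. Then all outcomes of $s$ have the same sequence of
commands. Every selection from the offers of these commands is the colour word
of an outcome.
\end{lemma}

\begin{proof}
We show by induction on $t$ that the commands and the opened digits of the first
$t$ blocks are the same in all outcomes. Assume this for $t$. The view of
Player~3 after $t$ blocks is then determined by the $kt$ digits dealt so far,
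and all sequences in $D^{kt}$ occur. So the command she names next, together
with the digit if the command is an open one, is a function on $D^{kt}$. It
suffices to show that changing a single argument, say the $i$-th, never changes
its value.

Fix all dealt edges except the $i$-th. Also fix the deliveries of messages up to
and including the block in which the $i$-th edge is dealt. Let this edge and
all later deliveries vary. At the end of that block and of each later one, form
a card graph as follows. Its vertices are the views of Players~1 and~2. Two
views are adjacent if they occur together, and the edge between them carries
the $i$-th digit.

The first of these graphs is a copy of $I$. A talk block replaces the graph by
its refinement under the messages prescribed by $s$. These form a message
assignment, because $s$ avoids the sink. An open block among the first $t$
leaves the graph unchanged, because all its signals are fixed. So after $t$
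blocks we have an iterated refinement $\Gamma$ of $I$.

Along every edge of $\Gamma$, the three players name the same command. The part
of $\Gamma$ that descends from the cylinder is connected, so Players~1 and~2
name one command throughout it. This part carries all four digits, so the
command of Player~3 does not depend on the $i$-th digit. If it is an open
command, let $\psi(d)$ be the digit she names when the $i$-th digit is $d$. As
$s$ avoids the sink, $\Gamma$ certifies $\psi$. By Lemma~\ref{lem:no}, $\psi$ is
constant. This completes the induction.

The last claim follows because Nature can deal any digits in any block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Theorem~\ref{thm:test}, there is an obstruction. We take its nodes as hubs,
and add an initial hub. For each node $m$, let $\mathrm{go}(m)$ be a talk
command with offer $S(m)$ and target $m$. The initial hub has only the command
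$\mathrm{go}(m_0)$. A hub $m$ has the commands $\mathrm{go}(m')$ for all
successors $m'$ of $m$. It also has one talk command and one open command with
offer $\{\eps\}$ and target $m$. This scheme does not depend on $K$, and the
game is computable from $K$.

Suppose that $\lambda$ is contractible. After $\mathrm{go}(m)$, the players use
the two commands with offer $\{\eps\}$ to publish the $k$ digits dealt in that
block, by Lemma~\ref{lem:read}. Now they all know the word $u\in S(m)$ that was
spelled. They take the first edge labelled $u$ that leaves $m$, and issue
$\mathrm{go}(m')$ for its target $m'$. In go commands they send the messages
$0$ and $1$. These strategies are finite-state. The colour word of each outcome
labels an infinite path from $m_0$, so it is in $W$ by~(O1).

Suppose that $\lambda$ is not contractible, and that $s$ is a winning profile.
The sink is uncoloured, so $s$ avoids it. By Lemma~\ref{lem:secret}, it issues
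a fixed sequence of commands. Since winning colour words are infinite, this
sequence contains infinitely many go commands, and their targets form a path
from $m_0$. By~(O2), some selection from their offers is not in $W$. This
selection is the colour word of an outcome, a contradiction.

So there is a finite-state winning profile if $\lambda$ is contractible, and no
winning profile otherwise.
\end{proof}

\section{Muller conditions}

Uncoloured states cannot be dropped from Theorem~\ref{thm:neg} in general. The
wholly hidden condition $\{aa,bb\}\{a,b\}^\omega$ is not resolvable: Proposer
offers $\{a,b\}$, and from then on only the letter that was picked. Yet under a
total colouring, every play is decided by its first two states. For Muller
conditions, we can find the boundary in both models.

Let $\calF$ be a family of nonempty subsets of $C$. The \emph{limit} of a word
is the set of colours that occur in it infinitely often, and $W_\calF$ is the
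set of words whose limit is in $\calF$. A triple $(X,Y,Z)$ of nonempty sets of
colours is \emph{critical} if
\[
X\subseteq Y,\qquad X\in\calF,\qquad Y\notin\calF,\qquad Z\notin\calF,\qquad
Y\cup Z\in\calF.
\]
The triple is \emph{anchored} if also $X\cap Z\neq\emptyset$. An offer is
\emph{anchored} if its words are nonempty and begin with the same letter. Total
and partial colourings differ in a similar way in Zielonka's study of
positional strategies~\cite{Zielonka}.

\begin{lemma}\label{lem:triple}
If the wholly hidden condition $W_\calF$ has an obstruction, then $\calF$ has a
critical triple. If it has an obstruction whose offers are all anchored, then
$\calF$ has an anchored critical triple.
\end{lemma}

\begin{proof}
Among the obstructions of the kind in question, take one whose set $U$ of
colours is smallest. Membership in $W_\calF$ does not depend on finite
prefixes. So we may pass to a reachable bottom strongly connected component,
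and (O1) and~(O2) then hold from every node.

Consider a path that takes every edge infinitely often. By~(O1), we have
$U\in\calF$. By~(O2), the path admits a selection whose limit $Y_0$, possibly
empty, is not in $\calF$. Every node therefore has an outgoing edge with a label
in $Y_0^*$. Let $Y$ be maximal with $Y_0\subseteq Y\subseteq U$ and
$Y\notin\calF$. Keep only the edges with labels in $Y^*$, and let $H$ be a
bottom strongly connected component of the resulting graph. By~(O1), the set
$X\subseteq Y$ of its colours is in $\calF$.

The graph $H$, with any root, satisfies~(O1). Its offers are the sets
$S(m)\cap Y^*$, which are anchored if the $S(m)$ are. It has fewer colours than
$U$, so it must violate~(O2). Thus $H$ has a path along which all selections
from the sets $S(m)\cap Y^*$ are in $W_\calF$. Along the same path, some
selection from the full offers $S(m)$ has a limit $Z\notin\calF$. If
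$Z\subseteq Y$, then changing finitely many of its words would give a selection
from the restricted offers with limit $Z$, which is impossible. Hence
$Z\not\subseteq Y$, and $Y\cup Z\in\calF$ by the maximality of $Y$. So
$(X,Y,Z)$ is critical.

In the anchored case, take a node $m$ that this path visits infinitely often.
The common first letter of $S(m)$ lies in $X\cap Z$.
\end{proof}

\begin{theorem}\label{thm:muller}
Let $W_\calF$ be a wholly hidden Muller condition.
\begin{enumerate}
\item[(a)] It is resolvable if, and only if, $\calF$ has no critical triple.
\item[(b)] If $\calF$ has no anchored critical triple, then totally coloured
games with recurring common knowledge can be decided in \NEXP, and a
finite-state winning profile can be constructed whenever a winning profile
exists.
\item[(c)] If $\calF$ has an anchored critical triple, then it is undecidable
whether a totally coloured three-player game with recurring certainty has a
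winning profile (with unrestricted memory).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If there is no critical triple, apply Lemma~\ref{lem:triple} and
Theorem~\ref{thm:test}. Conversely, let $(X,Y,Z)$ be critical, and let the words
$x,y,z$ list the elements of $X,Y,Z$. Consider the graph with the edges
\[
m_0\xrightarrow{\,x\,}m_0,\qquad m_0\xrightarrow{\,z\,}m_1,\qquad
m_1\xrightarrow{\,y\,}m_0.
\]
If a path visits $m_1$ finitely often, its label has limit $X$, whereas always
selecting $z$ at $m_0$ gives the limit $Z$. Otherwise its label has limit
$Y\cup Z$, whereas always selecting $x$ at $m_0$ gives the limit $Y$. So the
graph is an obstruction.

(b) Under a total colouring, all words in $S(v,f,v',b)$ begin with $\gamma(v)$,
so all offers in $\calO_\calG$ are anchored. By Lemmas~\ref{lem:triple}
and~\ref{lem:obstruction}, Selector wins on $\calO_\calG$. Hence
Lemma~\ref{lem:shadow} applies.

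(c) Take $x,y,z$ as in~(a) for an anchored critical triple, and let
$c\in X\cap Z$. Use a scheme with one hub and three commands: a talk command and
an open command with offer $\{x,z\}$, and a talk command \emph{reply} with offer
$\{y\}$. In the resulting game, replace the sink by a cycle of publicly observed
states that spells $z$. Give all remaining uncoloured states the colour $c$.
Plays that enter the cycle are lost. The limits of all other plays are
unchanged, since $c$ occurs in each of $x,y,z$.

Suppose that $\lambda$ is not contractible. By Lemma~\ref{lem:secret}, a
winning profile would issue a fixed sequence of commands. If this sequence
contains finitely many replies, Nature always chooses $z$ from $\{x,z\}$, and
the limit is $Z$. Otherwise Nature always chooses $x$, and the limit is $Y$.
Both plays are lost, so there is no winning profile.

Suppose that $\lambda$ is contractible. The players begin with a talk block
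that has the offer $\{x,z\}$. From then on, they work through the blocks with
this offer in chronological order. For each of them, they publish its $k$
digits by Lemma~\ref{lem:read}, and then issue one reply if its word was $z$.
In the first block and in replies, they send the messages $0$ and $1$. The
blocks used for publishing join the end of the queue, so the queue is never
empty, and every block in it is eventually treated. Thus $y$ is spelled
infinitely often if, and only if, $z$ is. Every outcome has limit $X$ or
$Y\cup Z$, and the profile is winning.
\end{proof}

For a Rabin condition, the sets outside $\calF$ are closed under union. For a
generalised B\"uchi condition, $\calF$ is closed under supersets. In either case
there is no critical triple, so these conditions are resolvable, whatever part
of the colours is visible. On the other hand, over the colours $a,b,c$, the
condition that $a$ occurs infinitely often if, and only if, $b$ does has the
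anchored critical triple $(\{c\},\{a,c\},\{b,c\})$. When its colours are hidden,
this one condition makes synthesis under recurring certainty undecidable.

\end{document}
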